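# What Hospital Admissions Add to Time-Since-Infection Models: Minimax Estimation of the Reproduction Number from Noisy Case Counts with an Unknown Hospitalization Propensity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-since-infection models estimate the instantaneous reproduction number $R_t$ from case counts. It has been proposed that hospital admissions can repair errors in these counts without contact tracing. We determine how far this is possible when $R_t$ obeys no regression model and no smoothness condition.

We assume a known infectiousness function, accurately counted admissions, an unknown hospitalization propensity with bounded delay, and case counts with centered sub-Gaussian relative errors of known size $\sigma$. Over the $T$ study days, incidence has bounded rates of growth and decline and stays above a level $N\gtrsim\sigma^{-2}+\log T$.

For fixed $\sigma$, neither series alone permits uniformly consistent estimation as $N,T\to\infty$, but the two together do. Near every such epidemic curve, one least squares estimator attains the minimax risk for a known propensity, up to a constant factor and an additive term of order $\sigma^2\log T/T$. The worst-case rate is parametric, polynomial or logarithmic in $N$, according to the zeros of the generating polynomial of the propensity. Uniformly consistent same-day estimation is possible exactly when this polynomial has no zero in a specified disc. For large epidemics and small $\sigma$, a Mahler measure gives the exact worst-case same-day risk for incidence. In the same limit we find the exact local risk for $R_t$ at every lag during steady growth or decline.

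*Key words:* Data augmentation; Hospitalization propensity; Minimax risk; Nowcasting; Under-reporting.

## 1. Introduction

The instantaneous reproduction number $R_t$ is a standard measure of current transmission. Time-since-infection (TSI) models estimate it by comparing new infections with a weighted sum of earlier ones (Fraser, 2007; Cori and others, 2013). Daily fluctuations in reporting pass directly into this comparison. Smoothing reduces them, but it also removes real changes in transmission.

Hospital admissions are counted more reliably, but they arrive after a random delay. Deconvolution methods undo a delay whose distribution is supplied from other data (Goldstein and others, 2009; Jahja and others, 2022). The recent method of Goldwasser and others (2026), for example, treats the delay as known and fits splines. Parag and others (2022) use Fisher information to rank noisy surveillance series. Shi, Zhou and Huang (2024) proposed to fit cases and admissions jointly, with the *hospitalization propensity*, the probability of admission on each day after infection, left unknown. Their simulations suggest that this protects against under-reporting. Their consistency and normality theorems assume accurate case counts and a known propensity. In that case, as their proof shows, the admissions drop out of the estimator.

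To our knowledge, the question behind their proposal has remained open: how much do admissions with an unknown delay reveal about $R_t$? We answer it for a known infectiousness function, centered reporting errors, and large epidemics with bounded rates of growth and decline. Under these conditions, stated precisely in Section 2, we show the following.

1. Each series alone leaves a nonvanishing error. Together they recover an arbitrarily rough $R_t$. Up to a constant factor, ignorance of the propensity costs at most $\sigma^2\log T/T$, even along curves whose expected counts do not determine it (Proposition 1 and Theorem 1).
2. For every propensity, the worst-case rate is determined by the position of the zeros of its generating polynomial relative to an annulus (Theorem 2).
3. Real-time estimation has a separate threshold. Beyond it, some reporting noise survives however large the epidemic is, and we compute the surviving fraction in the small-noise limit (Theorems 3 and 4).

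Two lines of work outside epidemiology are close to ours. Juditsky and Nemirovski (2009) and Ostrovskii (2024) denoise signals that satisfy an unknown homogeneous recurrence. Our recurrence has a random right-hand side, the admissions, and our noise scales with the signal. In control theory, it is classical that non-minimum-phase zeros prevent perfect filtering of a known system (Kwakernaak and Sivan, 1972). It is also known that the product of the unstable eigenvalues measures an information cost (Nair and Evans, 2004). Theorems 3 and 4 are minimax counterparts of these principles for count data and an unknown system.

## 2. Methods

### 2.1 Model and Notations

Write $(a*x)_t=\sum_j a_jx_{t-j}$ and $a(z)=\sum_ja_jz^j$. Products and ratios of vectors are coordinatewise. On day $t$, let $I_t$ be the unobserved number of infections, $H_t$ the number of admissions and $Y_t$ the reported incidence. Fix $m\ge1$ and $c_0\in(0,1)$.

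**Condition 1 (Transmission).** Given the earlier infections,
$$I_t\sim\mathrm{Poisson}(R_t\Lambda_t),\qquad \Lambda_t=(\omega*I)_t .$$
Here $R_t>0$ is an arbitrary function of $t$ and the earlier infections. The counts before day 1 are arbitrary positive constants. The infectiousness function $\omega$ is a known probability vector on $\{1,\dots,\eta\}$ whose support has greatest common divisor one.

**Condition 2 (Admissions).** Given the whole path $I$, each infected person independently is admitted $j$ days after infection with probability $w_j$, $0\le j\le m$, and otherwise is never admitted. The propensity $w$ belongs to $\mathcal W=\{w\ge0: c_0\le\sum_jw_j\le1\}$.

**Condition 3 (Reporting).** $Y_t=\alpha I_t(1+\xi_t)$ with $\alpha\in[c_0,1]$ unknown. For a known $\sigma\in(0,1]$ and all $u\in\mathbb R^T$,
$$\mathbb E\{\exp(u^\top\xi)\mid I,H\}\le\exp(\sigma^2\|u\|^2/2).$$

Conditions 1 and 2 are the model of Shi, Zhou and Huang (2024), with $w$ for their $\tilde\omega$ and without their regression for $R_t$. Condition 3 covers the normally distributed daily reporting fractions of their simulations, and it permits dependent errors. The data are $Y_1,\dots,Y_T$ and $H_{m+1},\dots,H_T$.

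Fix $K>1$, $\rho\ge1$ and $0<\epsilon\le\min\{1/2,(K-1)/(K+1)\}$. We consider the class of curves and the neighborhoods
$$\mathcal X=\{x\in\mathbb R^T: x_t\ge N,\ x_t\le K\rho^{|t-r|}x_r\ \text{for all } t,r\},\qquad \mathcal N(x)=\{y:\max_t|y_t/x_t-1|\le\epsilon\}.$$
Thus $\rho$ bounds sustained daily growth and decline, and $K$ allows irregular variation. With $t_0=m+\eta$, the risk of an estimator $\tilde R$ on a set $\mathcal S$ of curves is
$$\mathcal R(\tilde R;\mathcal S,w)=\sup\ \mathbb E\Big[\mathbf 1(I\in\mathcal S)\,\frac1T\sum_{t>t_0}\log^2(\tilde R_t/R_t)\Big].$$
The supremum is over all models that satisfy Conditions 1–3 with propensity $w$. The *incidence risk* is defined in the same way, with $\alpha I_t$ in place of $R_t$.

Throughout, we assume Conditions 1–3 and
$$T\ge T_0,\qquad N\ge N_0\log T,\qquad Q:=N\sigma^2\ge1 .$$
The last inequality says that reporting noise is at least as large as Poisson noise. The constants $T_0,N_0,c,C$ depend only on $m,\omega,c_0,K,\rho,\epsilon$, and subscripts indicate further dependence. Limits in $T$ are taken with $\sigma$ fixed and $N/\log T\to\infty$. An estimator is *consistent* if its risk on $\mathcal X$ tends to zero.

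### 2.2 An Oracle Benchmark

For a curve $x$, define the $(T-m)\times T$ matrix $A$ by
$$(Au)_t=\frac{(w*(xu))_t}{\sqrt{(w*x)_t}},\qquad m<t\le T.$$
It expresses, in Poisson standard deviations, the change in admissions caused by a relative change $u$ in incidence. Put
$$\Sigma=(\sigma^{-2}\mathrm{Id}+A^\top A)^{-1},\qquad V(x,w)=T^{-1}\operatorname{tr}\Sigma .$$
This would be the average relative variance of generalized least squares if $w$, $\alpha$ and the weights were known and all errors were uncorrelated. We will show that it governs the minimax risk in the actual model.

## 3. Inference

### 3.1 Estimation

Let $s_t=\max(1,H_{\max(t,m+1)})$. Let $\lambda$ be a sufficiently large constant depending on $m,c_0,K,\rho$. Write $[y]$ for $y$ with each $y_t$ truncated to $[s_t/\lambda,\lambda s_t]$.

**Algorithm 1 (Retrospective estimation).**

1. For each candidate $b\in[0,1/c_0]^{m+1}$ for $w/\alpha$, let $y(b)$ minimize
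$$\sum_t\frac{(Y_t-y_t)^2}{\sigma^2s_t^2}+\sum_{t>m}\frac{\{H_t-(b*y)_t\}^2}{s_t}.$$
2. Put $(A_bu)_t=(b*(su))_t/\sqrt{s_t}$ for $t>m$, and $S_b=(\mathrm{Id}+\sigma^2A_b^\top A_b)^{-1}$. Choose $\hat b$ to minimize
$$\mathrm{Crit}(b)=\|\{Y-y(b)\}/s\|^2+\lambda\sigma^2\operatorname{tr}S_b .$$
3. Output $\hat y=[y(\hat b)]$ and $\hat R_t=\hat y_t/(\omega*\hat y)_t$.

Step 2 is the criterion of Mallows (1973) with an inflated penalty. We will not need $\hat b$ to be close to $w/\alpha$.

An estimator has *lag* $\ell$ if its value for day $t$ uses only data up to day $t+\ell$. We construct one by training on retrospective fits to earlier periods. Let $\Phi_t(y)=\log y_t$ when the target is incidence, and $\Phi_t(y)=\log\{y_t/(\omega*y)_t\}$ when it is $R_t$.

**Algorithm 2 (Estimation with lag $\ell$, on the log scale).**

1. A *rule* consists of a window length $L>t_0+\ell$, a nonzero rational vector $b$, and a choice of scale $d=s$ or $d=[Y]$. Enumerate the rules in a fixed order and keep the first $T$.
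2. On the $L$ days ending at $t+\ell$, a rule minimizes $\sum_r(Y_r-y_r)^2/d_r^2$ subject to those equations $(b*y)_r=H_r$ for which days $r-m,\dots,r$ lie in the window. It predicts $\Phi_t([y])$, or $\Phi_t(s)$ if the window is unavailable.
3. Divide time into epochs of $\lceil\sqrt T\rceil$ days. After each complete epoch, apply Algorithm 1 to that epoch. Let $\check y$ be the concatenation of these fits.
4. Score each rule on each epoch by its mean squared distance from $\Phi_t([\check y])$. During the next epoch, output the exponentially weighted average of the rules' predictions, with the learning rate given in Section S5.

Neither algorithm uses $w$ or $\alpha$.

### 3.2 Risk Bounds and Asymptotic Properties

We first show that both series are needed. All proofs are in the Supplementary Materials.

**Proposition 1 (One series is not enough).**

(a) Every estimator based on $Y$ alone has risk at least $c\sigma^2$ on $\mathcal X$.

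(b) Let $w,w'\in\mathcal W$ be non-proportional. For large $T$, every estimator based on $H$ alone has risk at least $c_{w,w'}>0$ on $\mathcal X$ under one of them.

**Theorem 1 (Optimality near every curve).** For every $x\in\mathcal X$ and $w\in\mathcal W$,
$$cV(x,w)-\frac{C\sigma^2}{T}\le\inf_{\tilde R}\mathcal R(\tilde R;\mathcal N(x),w)\le\mathcal R(\hat R;\mathcal N(x),w)\le C\Big\{V(x,w)+\frac{\sigma^2\log T}{T}\Big\}.$$
The infimum includes estimators that know $x$ and $w$.

If $m\ge2$, the logarithm cannot be removed. There are a curve $x$ with $\mathcal N(x)\subset\mathcal X$ and a finite set of propensities, all with $V(x,w)\le(m+1)\sigma^2/T$, such that every estimator has risk at least $c\sigma^2\log T/T$ on $\mathcal N(x)$ under one of them.

To describe the worst case, let $\mathcal A=\{z\in\mathbb C:\rho^{-1/2}\le|z|\le\rho^{1/2}\}$, which is the unit circle when $\rho=1$. Define $\psi_w$ by the following table, where $k$ is the largest multiplicity of a zero of $w(z)$ in $\mathcal A$.

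| Zeros of $w(z)$ in $\mathcal A$ | $\psi_w$ |
|---|---|
| none | $1/Q$ |
| at least one, and $\rho=1$ | $Q^{-1/(2k)}$ |
| at least one, all on the boundary, and $\rho>1$ | $Q^{-1/(2k-1)}$ |
| at least one in the interior | $1/\log(2Q)$ |

Put $\psi_*=Q^{-1/(2m)}$ if $\rho=1$, and $\psi_*=1/\log(2Q)$ if $\rho>1$.

**Theorem 2 (Minimax rates).** For every $w\in\mathcal W$,
$$c_w\sigma^2\psi_w-\frac{C\sigma^2}{T}\le\inf_{\tilde R}\mathcal R(\tilde R;\mathcal X,w)\le\mathcal R(\hat R;\mathcal X,w)\le C_w\sigma^2\Big(\psi_w+\frac{\log T}{T}\Big).$$
Moreover,
$$\sup_{w\in\mathcal W}\mathcal R(\hat R;\mathcal X,w)\le C\sigma^2\Big(\psi_*+\frac{\log T}{T}\Big),$$
so $\hat R$ is consistent uniformly in $w$. If $m\ge2$, no estimator improves this last bound by more than a constant factor.

Consistency survives gradual changes, and occasional jumps, in testing and severity.

**Corollary 1 (Drift).** Let $\alpha_t\in[c_0,1]$ and $w^{(t)}\in\mathcal W$ depend deterministically on the day of infection, with total variation $o(T)$. Apply Algorithm 1 separately to epochs of $D\ge T_0$ days, and set $\hat R_t=1$ where it is undefined. Then the upper limit of the risk on $\mathcal X$ is at most $C\log D/D$.

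We turn to real time. Let $z_i$ be the zeros of $w(z)$, listed with multiplicity, and define
$$F=1-\prod_i\min\Big(1,\frac{|z_i|^2}{\rho^2}\Big)=1-\frac{w_0^2}{\mathsf M^2},\qquad \mathsf M=\exp\Big\{\frac1{2\pi}\int_0^{2\pi}\log|w(\rho e^{i\vartheta})|\,d\vartheta\Big\}.$$
The two expressions agree by Jensen's formula, and $\mathsf M$ is the Mahler measure of $w(\rho z)$.

We say that a lag-$\ell$ risk has *sharp constant* $\kappa$ if both of the following hold:

- All lag-$\ell$ estimators, even those that know $w$, satisfy $\liminf_{\sigma\to0}\liminf_{T}\mathcal R/\sigma^2\ge\kappa$.
- Algorithm 2 satisfies $\limsup_{\sigma\to0}\limsup_{T}\mathcal R/\sigma^2\le\kappa$.

**Theorem 3 (The real-time threshold).** Let $w\in\mathcal W$.

(a) The lag-0 incidence risk on $\mathcal X$ has sharp constant $F$.

(b) For each fixed $\sigma$, a consistent lag-0 estimator of $R_t$ exists if and only if $w(z)$ has no zero in $|z|<\rho$. When one exists, it can be chosen not to use $w$.

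(c) If $w(z)$ has a zero in $0<|z|<\rho$, then no estimator of $R_t$ with a fixed lag is consistent.

**Theorem 4 (The value of waiting).** Let $w\in\mathcal W$, and let $x\in\mathcal X$ satisfy $x_t\propto\gamma^{-t}$ for a fixed $\gamma\in[1/\rho,\rho]$. Put $a_i=z_i/\gamma$ and
$$B(\zeta)=\prod_{|a_i|<1}\frac{\zeta-a_i}{1-\bar a_i\zeta}=\sum_{j\ge0}B_j\zeta^j .$$
With a final limit $\epsilon\to0$, the lag-$\ell$ risk for $R_t$ on $\mathcal N(x)$ has sharp constant
$$\kappa_\ell=\sum_{j>\ell}\Big(B_j-\sum_{i=1}^{\eta}\frac{\omega_i\gamma^i}{\omega(\gamma)}B_{j+i}\Big)^2 .$$

## 4. Examples

**Two-day delays.** Suppose $\rho\le2$. The propensities proportional to $(2,1)$ and to $(1,2)$ both have retrospective rate $\sigma^2\psi_w=1/N$. For the first, $F=0$. For the second, $F=1-1/(4\rho^2)$, so at least three quarters of the reporting variance remains in the same-day incidence estimate.

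**Decreasing propensities.** If $w_0\ge\rho w_1\ge\dots\ge\rho^mw_m$, the Eneström–Kakeya theorem gives $F=0$.

**Published propensities.** For New York, Shi, Zhou and Huang (2024) estimate $w_0=0.155$, a total below $0.2$, and $m=4$, with time measured from diagnosis. Since $0.045\times1.36^4<0.155$, such a propensity has $F=0$ for all $\rho\le1.36$.

Their simulations use $2w\approx(0.246,0.272,0.192,0.121,0.073,0.096)$. Numerically, the zero nearest the origin is about $-1.05$. Fixed-lag consistency therefore fails once $\rho$ exceeds about $1.05$, and the worst-case retrospective rate becomes logarithmic once $\rho$ exceeds about $1.1$.

## 5. Discussion

In this model, admissions can take the place of smoothness assumptions on $R_t$, and their delay distribution need not be measured. For each candidate propensity, admissions determine the infection curve up to a set of oscillations that is small relative to $T$. The case counts then have to estimate only those oscillations and choose among the candidates. In real time, oscillations that grow relative to the epidemic must be estimated again each day, which produces the constant $F$.

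The results have limitations.

- Cases are indexed by day of infection, and the infectiousness function is known.
- Persistent weekday effects and feedback from realized admissions to $R_t$ are not covered.
- The constants, including $\lambda$, are not optimized and may grow quickly with $m$. The search over $b$ is nonconvex, and we have not assessed the algorithms numerically.
- For $\rho>1$, the least favorable curves in Theorems 2 and 3 span a very wide range of incidence. Theorem 1 is the relevant statement for a particular epidemic.

## Supplementary Materials

### S1. Preliminaries

Let $\mathcal X^+$ be the class $\mathcal X$ with $(N/2,3K)$ in place of $(N,K)$. It contains $\mathcal N(x)$ for every $x\in\mathcal X$. Call $x$ *interior* if $x_t\ge2N$ and $x_t\le\rho^{|t-r|}x_r$ for all $t,r$. For an interior curve, $\mathcal N(x)\subset\mathcal X$.

We use three facts about $\Sigma$.

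**(F1)** If $W$ is the matrix of convolution with $w$, then
$$\operatorname{tr}\Sigma=\sum_tx_t^{-2}\big[\{\operatorname{diag}(\sigma x)^{-2}+W^\top\operatorname{diag}(w*x)^{-1}W\}^{-1}\big]_{tt}.$$
Matrix inversion reverses order. Hence multiplying the weights $x_t$ and $(w*x)_t$ by factors in $[c,C]$ changes this expression by at most a constant factor.

**(F2)** We have $(A^\top A)_{tt}\le x_t$. For $x\in\mathcal X$ this gives $\Sigma_{tt}\ge(\sigma^{-2}+x_t)^{-1}\ge1/(2x_t)$.

**(F3)** The singular value decomposition gives
$$\min_u\{\|u\|^2+\sigma^2\|Au-\varepsilon\|^2\}=\varepsilon^\top\Omega\varepsilon,\qquad\Omega=\sigma^2(\mathrm{Id}+\sigma^2AA^\top)^{-1},$$
and $\operatorname{tr}\Sigma=m\sigma^2+\operatorname{tr}\Omega$. Hence $\operatorname{tr}\Sigma\le m\sigma^2+\|A^-\|_F^2$ for every right inverse $A^-$ of $A$.

Given $I\in\mathcal X^+$, let $\nu=w*I$. Each $H_t$ is a sum of independent Bernoulli variables with total mean $\nu_t\asymp I_t$. Summing the covariance matrices of the individuals gives $\operatorname{Cov}(H\mid I)\preceq\operatorname{diag}(\nu)$. By Chernoff's bound, the event
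$$\mathcal G=\{\nu_t/2\le H_t\le2\nu_t\text{ for all }t>m\}$$
fails with probability at most $2Te^{-cN}$. On $\mathcal G$, the ratio $f_t=\alpha I_t/s_t$ lies between two positive constants. We choose $\lambda$ so that $2/\lambda\le f_t\le\lambda/2$ and $5f_t^2\le\lambda$ on $\mathcal G$.

We always have $1\le s_t\le CI_t$, and $s_t\ge cI_t$ except with probability $e^{-cI_t}$. So $\log(s_t/I_t)$ has bounded fourth moment. By the Cauchy–Schwarz inequality, $\mathcal G^c$ contributes at most $C(Te^{-cN})^{1/2}\le C\sigma^2/T$ to the mean loss of any of our truncated estimators. We may therefore work on $\mathcal G$ in all upper bounds.

**Lemma 1.** For $n\ge1$, $\ \mathbb E[\mathbf 1(I_t\ge n)\log^2\{I_t/(R_t\Lambda_t)\}]\le12/n$.

*Proof.* Let $u=\log(R_t\Lambda_t/I_t)$ and $\Delta=I_t(e^u-1-u)$. Chernoff's bound for the Poisson law gives $\mathbb P(\Delta>y)\le2e^{-y}$. Since $e^u-1-u\ge u^2/(2+|u|)$, we have $u^2\le4\Delta/I_t+\Delta^2/I_t^2$. Finally, $\mathbb E\Delta\le2$ and $\mathbb E\Delta^2\le4$. ∎

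### S2. The upper bound in Theorem 1

We use two published results.

*Quadratic forms* (Hsu, Kakade and Zhang, 2012). If $\mathbb Ee^{u^\top e}\le e^{\tau^2\|u\|^2/2}$ for all $u$, and $0\preceq S\preceq\mathrm{Id}$, then
$$\mathbb P\{e^\top Se>\tau^2(2\operatorname{tr}S+3y)\}\le e^{-y}.$$

*Sign patterns* (Warren, 1968, in the form given by Goldberg and Jerrum, 1995). A family of $J\ge n$ real polynomials of degree at most $d$ in $n$ variables takes at most $(8edJ/n)^n$ sign patterns in $\{-,0,+\}^J$.

**Lemma 2.** For $I\in\mathcal X^+$,
$$\mathbb E\Big[\frac1T\sum_t\log^2\frac{\hat y_t}{\alpha I_t}\,\Big|\,I\Big]\le C\Big\{V(I,w)+\frac{\sigma^2\log T}T\Big\}.$$

*Proof.* Condition on $I$ and on $H\in\mathcal G$. Then $Y/s=f+e$, where $e=f\xi$ is sub-Gaussian with parameter $\tau=\sigma\max_tf_t$. The normal equations give
$$y(b)/s-f=S_be+\beta_b,\qquad\beta_b=\sigma^2S_bA_b^\top(H/\sqrt s-A_bf).$$

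*Step 1: uniform control of the noise.* Let $\Pi_b$ be the orthogonal projection onto the span of $(\mathrm{Id}-S_b)\beta_b$. Put
$$Z=2\tau^2+\sup_b\ \max_{S\in\{S_b,\Pi_b\}}(e^\top Se-2\tau^2\operatorname{tr}S)_+ .$$
The entries of $S_b$ and $\Pi_b$ lie in $[-1,1]$. By Cramer's rule they are ratios of polynomials in $b$ of degree at most $CT$. The denominators are positive, except that the one for $\Pi_b$ vanishes where $\Pi_b=0$.

Compare every entry with every multiple of $T^{-2}$ in $[-1,1]$. The outcomes are determined by the signs of $O(T^4)$ polynomials, so they divide the values of $b$ into at most $(CT^5)^{m+1}$ classes. Within a class, corresponding matrices differ by at most $1/T$ in operator norm and in trace. Apply the quadratic form bound to one representative of each class and take a union bound. Since $\mathbb E\|e\|^2\le T\tau^2$, we obtain $\mathbb EZ\le C\sigma^2\log T$.

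*Step 2: an oracle inequality.* We have
$$\mathrm{Crit}(b)-\|e\|^2=\|\beta_b\|^2+\lambda\sigma^2\operatorname{tr}S_b-e^\top(2S_b-S_b^2)e-2e^\top(\mathrm{Id}-S_b)\beta_b .$$
The quadratic form lies between $0$ and $4\tau^2\operatorname{tr}S_b+2Z$. The last term has modulus at most $2\sqrt Z\|\beta_b\|\le2Z+\|\beta_b\|^2/2$. Since $\lambda\sigma^2\ge5\tau^2$,
$$\tfrac12\|\beta_b\|^2+\tau^2\operatorname{tr}S_b-4Z\le\mathrm{Crit}(b)-\|e\|^2\le\tfrac32\|\beta_b\|^2+\lambda\sigma^2\operatorname{tr}S_b+2Z .$$
Also $\|S_be+\beta_b\|^2\le2\|\beta_b\|^2+4\tau^2\operatorname{tr}S_b+2Z$. As $\hat b$ minimizes the criterion, for every $b$,
$$\|y(\hat b)/s-f\|^2\le6\|\beta_b\|^2+4\lambda\sigma^2\operatorname{tr}S_b+26Z. \tag{1}$$

*Step 3: the true propensity.* Take $b=w/\alpha$, and evaluate $A$, $\Sigma$ and $\Omega$ at $x=I$. By (F1), $\sigma^2\operatorname{tr}S_b\le C\operatorname{tr}\Sigma$. The vector $\beta_b$ minimizes
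$$\|u\|^2+\sigma^2\|A_bu-(H-\nu)/\sqrt s\|^2,$$
so $\|\beta_b\|^2$ is at most the minimum. Substitute $u=fu'$ and use $s\asymp\nu$. By (F3), $\|\beta_b\|^2\le C\varepsilon^\top\Omega\varepsilon$ with $\varepsilon=(H-\nu)/\sqrt\nu$. The matrix $\Omega$ does not depend on $H$, and $\mathbb E(\varepsilon\varepsilon^\top\mid I)\preceq\mathrm{Id}$. Hence $\mathbb E(\|\beta_b\|^2\mathbf 1_{\mathcal G}\mid I)\le C\operatorname{tr}\Sigma$.

Truncation gives $|\log(\hat y_t/\alpha I_t)|\le\lambda|y_t(\hat b)/s_t-f_t|$, and the lemma follows from (1). ∎

To pass to $R_t$, note that
$$\Big|\log\hat R_t-\log\frac{I_t}{\Lambda_t}\Big|\le2\max_{0\le j\le\eta}\Big|\log\frac{\hat y_{t-j}}{\alpha I_{t-j}}\Big|. \tag{2}$$
Lemmas 1 and 2, together with (2), (F1) and (F2), prove the upper bound in Theorem 1.

### S3. Lower bounds

**An auxiliary experiment.** Fix $x\in\mathcal X$ and $0<\delta\le\epsilon/2$. For $\theta\in[-\delta,\delta]^T$, let the $I_t$ be independent Poisson variables with means $\mu_t=x_t(1+\theta_t)$. Generate $H$ by Condition 2. Given $I$ and the admissions, let the $Y_t$ be independent with densities $p_{I_t}$, where
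$$p_i=\mathrm{Normal}(i,\sigma^2d_i^2),\qquad d_i=\max(i,\tfrac12\min_tx_t).$$

On the event $\{I\in\mathcal N(x)\}$, this law agrees with a model satisfying Conditions 1–3, namely the one with $R_t=\mu_t/\Lambda_t$, $\alpha=1$ and Gaussian errors. The event fails with probability at most $2Te^{-cN}$.

Put $\phi_t(\theta)=\Phi_t(\mu)$. Given $\tilde R$, truncate $\log\tilde R_t$ to the range of $\phi_t$ and call the result $\tilde\phi_t$. On the event above, $|\log R_t-\phi_t|\le C|\Lambda_t-(\omega*\mu)_t|/x_t$. Therefore
$$\mathbb E(\tilde\phi_t-\phi_t)^2\le2\,\mathbb E[\mathbf 1\{I\in\mathcal N(x)\}\log^2(\tilde R_t/R_t)]+C/x_t+CTe^{-cN}. \tag{3}$$
The same reduction applies to incidence.

Give the $\theta_t$ independent priors with density $\delta^{-1}\cos^2(\pi\theta_t/2\delta)$. Let $J_\theta(v)$ be the Fisher information of the available data in direction $v$. Let $\bar g_t$ be the prior mean of $\nabla\phi_t$. The van Trees inequality (Gill and Levit, 1995) states that, averaged over the prior,
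$$\mathbb E(\tilde\phi_t-\phi_t)^2\ge\frac{(\bar g_t^\top v)^2}{\sup_\theta J_\theta(v)+\pi^2\delta^{-2}\|v\|^2}. \tag{4}$$
Write $g_t=\nabla\phi_t(0)$. Both $g_t$ and $\bar g_t$ are supported on $\{t-\eta,\dots,t\}$, and $\|g_t-\bar g_t\|\le C\delta$.

The two series are dependent through the hidden infections. The next lemma bounds their joint information without evaluating the likelihood.

**Lemma 3.** Suppose that data up to day $n$ are observed. Let $v\in\mathbb R^n$, and let $A_{(n)}$ be the matrix $A$ for the first $n$ days. Then
$$J_\theta(v)\le C(\|A_{(n)}v\|^2+\sigma^{-2}\|v\|^2).$$
If $A_{(n)}v=0$, or if admissions are not observed, then
$$J_\theta(v)\le(1+C/N)(1-\delta)^{-2}(\sigma^{-2}+2)\|v\|^2 .$$

*Proof.* With $q=d_{i-1}/d_i\in[1-1/d_i,1]$, a Gaussian integral gives
$$\int\frac{p_{i-1}^2}{p_i}=\{1-(1-q^2)^2\}^{-1/2}\exp\frac{1}{\sigma^2d_i^2(2-q^2)}.$$
Since $d_i\ge\max(i,N/2)$ and $N\sigma^2\ge1$, this is at most $1+\chi/i^2$ for all $i\ge1$, where $\chi=(1+C/N)(\sigma^{-2}+2)$.

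Let $h_{t,j}$ count the people infected on day $t$ and admitted $j$ days later. Let $j=-1$ denote no admission, with $w_{-1}=1-\sum_{j\ge0}w_j$. The $h_{t,j}$ are independent Poisson variables with means $w_j\mu_t$. With $u=v/(1+\theta)$, the complete-data score is
$$\Xi=\sum_{t,j}u_t(h_{t,j}-w_j\mu_t).$$

For each observed admission day $r$, put $\bar u_r=(w*(\mu u))_r/(w*\mu)_r$. Put $a_{t,j}=\bar u_{t+j}$ if $h_{t,j}$ contributes to an observed admission count, and $a_{t,j}=0$ otherwise. Let $X_t=p_{I_t-1}(Y_t)/p_{I_t}(Y_t)$, with $X_t=1$ if $I_t=0$.

For bounded $G$, the Poisson identity $\mathbb E\{h\,G(h)\}=\mathbb E(h)\,\mathbb EG(h+1)$ gives
$$\mathbb E\{G(Y,H)h_{t,j}X_t\}=w_j\mu_t\,\mathbb EG(Y,H^{t,j}).$$
Here $H^{t,j}$ is the observed admission vector after adding one person to $h_{t,j}$. It equals $H$ if that person's admission is not observed, and otherwise depends on $(t,j)$ only through $t+j$. For each observed day $r$,
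$$\sum_{j\ge0}(u_{r-j}-\bar u_r)w_j\mu_{r-j}=0 .$$
It follows that $U=\sum_{t,j}(u_t-a_{t,j})(h_{t,j}X_t-w_j\mu_t)$ satisfies $\mathbb E(U\mid Y,H)=0$. The observed-data score is therefore the conditional expectation of
$$\Xi-U=\sum_r\bar u_r\{H_r-(w*\mu)_r\}+\sum_t(1-X_t)\sum_j(u_t-a_{t,j})h_{t,j}.$$

The $H_r$ are independent Poisson variables. Given $h$, the variables $1-X_t$ are independent and centered, with variances at most $\chi/I_t^2$. Hence
$$J_\theta(v)\le\sum_r(w*\mu)_r\bar u_r^2+\chi\sum_t\max_j(u_t-a_{t,j})^2 .$$
Since $\mu u=xv$, the first sum is at most $C\|A_{(n)}v\|^2$, and $\sum_r\bar u_r^2\le C\|A_{(n)}v\|^2/N$. The first claim follows because $\chi\le CN$. Under either hypothesis of the second claim, all $a_{t,j}$ vanish, which proves it. ∎

Next we show that an error in incidence that is invisible in admissions must appear in $R_t$.

**Lemma 4.** Take $R_t$ as the target, and let $\delta$ be a sufficiently small constant. Then for all $u\in\mathbb R^T$,
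$$\|u\|^2\le C\Big\{\sum_{t>t_0}(\bar g_t^\top u)^2+\sum_{t>m}\frac{(Au)_t^2}{x_t}+\sum_{t\le t_0}u_t^2\Big\}.$$

*Proof.* It suffices to prove this with $g_t$, because replacing $g_t$ by $\bar g_t$ costs $C\delta^2\|u\|^2$, which can be absorbed on the left.

Consider a chain that moves from day $t>t_0$ to day $t-j$ with probability $\omega_jx_{t-j}/(\omega*x)_t\ge c\,\omega_j$, and stops on entering $\{1,\dots,t_0\}$. Let $G_{t,n}$ be the probability that it visits $n$ when started at $t$. Put $y_n=g_n^\top u$ for $n>t_0$, and $y_n=u_n$ otherwise. The quantity $g_n^\top u$ is $u_n$ minus the expected value of $u$ after one step, so $u_t=\sum_nG_{t,n}y_n$.

Start two chains at $t$ and $t-1$. Always move the one at the later day, until they meet. They remain within $\eta$ days of each other. Every sufficiently large integer is a sum of elements of the support of $\omega$. So, away from the stopping set, they meet within a bounded number of further days with probability at least $c$. Consequently $|G_{t,n}-G_{t-1,n}|\le Ce^{-c(t-n)}$ for $n\le t$, and Young's inequality gives
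$$\sum_t(u_t-u_{t-1})^2\le C\|y\|^2 .$$

Finally, $(Au)_t/\sqrt{(w*x)_t}$ is a convex combination of $u_{t-m},\dots,u_t$. It differs from each of these by at most the sum of their absolute increments. Squaring and summing proves the lemma. ∎

*Proof of the lower bound in Theorem 1.* Write $\mathcal R$ for the risk of $\tilde R$ on $\mathcal N(x)$. Use Lemma 3 and (4) with $v=\Sigma\bar g_t$, and then (3). This gives
$$T\mathcal R\ge c\sum_{t>t_0}\bar g_t^\top\Sigma\bar g_t-C\sum_tx_t^{-1}-C\sigma^2 .$$
Apply Lemma 4 to a centered random vector with covariance $\Sigma$, noting that $A\Sigma A^\top\preceq\mathrm{Id}$ and $\Sigma\preceq\sigma^2\mathrm{Id}$. We obtain
$$T\mathcal R\ge c\operatorname{tr}\Sigma-C\sum_tx_t^{-1}-C\sigma^2. \tag{5}$$

If $I$ is revealed, estimating $\log R_t$ amounts to estimating $\log\mu_t$, and the information about $\theta_t$ is at most $2x_t$. Truncation and the van Trees inequality then give
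$$T\mathcal R\ge c\sum_tx_t^{-1}-C\sigma^2. \tag{6}$$
Adding a large multiple of (6) to (5) proves the bound. ∎

*Proof of the last statement of Theorem 1.* Take $x_t=M\ge2N$. For each Fourier frequency $\vartheta=2\pi j/T\in[\pi/2,2\pi/3]$, let $w^\vartheta$ be proportional to $(1,-2\cos\vartheta,1,0,\dots,0)$, with total mass one. Since $A$ has full row rank, $TV(x,w^\vartheta)\to m\sigma^2$ as $M\to\infty$.

Pair $w^\vartheta$ with $\mu_t=M(1+a\cos\vartheta t)$, where $a^2=c_1\sigma^2\log T/T$. Under each of these hypotheses the admissions are independent Poisson$(M)$ variables. Take a reference law that has such admissions and independent $\mathrm{Normal}(M,\sigma^2M^2)$ reports. By convexity, the Kullback–Leibler divergence of each hypothesis from the reference is at most
$$C\sigma^{-2}\sum_t\mathbb E(I_t/M-1)^2\le C\sigma^{-2}T(a^2+1/M).$$
There are $J\asymp T$ hypotheses. For small $c_1$ and large $M$, the divergence is at most $\frac14\log J$. By Fano's inequality, every test then errs with average probability at least $1/2$.

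With $z=e^{-i\vartheta}$, the targets are
$$\phi_t=a\operatorname{Re}[\{1-\omega(z)\}z^{-t}]+O(a^2).$$
Condition 1 gives $|1-\omega(z)|\ge c$ on this arc. By orthogonality of the Fourier frequencies, distinct targets are at squared distance at least $cTa^2$. Every estimator thus has mean squared error at least $ca^2$ under some hypothesis. Apply (3) with $M$ large. ∎

*Proof of Proposition 1.* For (a), take an interior curve and let $v$ in (4) be the $t$th unit vector. Lemma 3 and (3) give (5) with $T\sigma^2$ in place of $\operatorname{tr}\Sigma$. Combine this with (6).

For (b), let $y_t=1+a\cos\vartheta t$. Use $\mu=M\,w'*y$ under $w$, and $\mu=M\,w*y$ under $w'$. Convolution is commutative, so $H$ has the same law in both cases. With $z=e^{-i\vartheta}$, the targets differ by
$$a\operatorname{Re}\Big[\{1-\omega(z)\}\Big\{\frac{w'(z)}{w'(1)}-\frac{w(z)}{w(1)}\Big\}z^{-t}\Big]+O(a^2),$$
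where $w'(z)$ denotes the generating polynomial of $w'$. Choose $\vartheta\in(0,\pi)$ so that the coefficient is nonzero. Then take $a$ small and $M$ large, and apply (3). ∎

### S4. Proofs of Theorem 2 and Corollary 1

**Lemma 5.** For $x\in\mathcal X^+$,
$$V(x,w)\le C_w\sigma^2(\psi_w+1/T)\qquad\text{and}\qquad V(x,w)\le C\sigma^2(\psi_*+1/T).$$
For each $w$, some interior curve satisfies $V(x,w)\ge c_w\sigma^2\psi_w$.

*Proof.* Replacing $x$ by $\sigma^2x$ reduces the statement to $\sigma=1$ and $N=Q$.

*Upper bounds.* Cut time into blocks of at most $L$ days. Delete the rows $r$ of $A$ for which $r-m,\dots,r$ do not lie in one block. This can only increase $\Sigma$. If $(q_{t,r})$ is a right inverse of $W$ on a block, then $(q_{t,r}\sqrt{(w*x)_r}/x_t)$ is a right inverse of $A$ there. By (F3), the block contributes at most $m+CE$ to the trace, where
$$E=\sum_{t,r}|q_{t,r}|^2x_r/x_t^2,\qquad x_r/x_t^2\le C\rho^{|t-r|}/Q .$$

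Write $w(z)$ as a constant times at most $m$ factors of the form $1-az$ or $z-a$, with $|a|\le1$. Evaluation at $z=1$ shows that the constant has modulus at least $2^{-m}c_0$. Forward or backward recursion gives each factor a right inverse whose entries have modulus at most one. Composing these and taking real parts gives
$$\|q\|_F\le CL^m,\qquad E\le C\rho^LL^{2m}/Q. \tag{7}$$
Take $L=\lceil Q^{1/(2m)}\rceil$ if $\rho=1$, and $L=\lceil\log(2Q)/(2\log\rho)\rceil$ if $\rho>1$. Then $E\le C$, so $\operatorname{tr}\Sigma\le C(T/L+1)$. This proves the uniform bound and the last row of the table.

For the other rows, expand $1/w(z)$ in partial fractions. Expand the terms with poles in $|z|\ge1$ in nonnegative powers of $z$, and the other terms in negative powers. The resulting sequence $(q_j)$ is a convolution inverse of $w$, so we may take $q_{t,r}=q_{t-r}$.

If $\mathcal A$ contains no zero, then $\sum_j|q_j|^2\rho^{|j|}<\infty$. Thus $E\le C_wL/Q$, and we take $L=T$.

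If the zeros in $\mathcal A$ lie on its boundary, then $|q_j|^2\le C_w(1+|j|)^{2k-2}\rho^{-|j|}$. For $\rho=1$ this gives $E\le C_wL^{2k}/Q$. For $\rho>1$, fix $r$ and put $y_j=x_r\rho^{-j}$. Summing two geometric series gives
$$\sum_t\rho^{-|t-r|}\frac{x_r}{x_t^2}\le C\sum_{j\ge0}\frac{y_j}{\max(Q,y_j)^2}\le\frac CQ,$$
so $E\le C_wL^{2k-1}/Q$. In both cases, take $L=\lceil1/\psi_w\rceil$.

*Lower bounds.* For the first row, use (F2) with $x_t=2Q$. Otherwise, let $z$ be a zero that determines $\psi_w$, and let $k$ now denote its multiplicity. For $L\ge8m$, take the interior curve
$$x_t=2Q\rho^{\operatorname{dist}(t,\,2L\mathbb Z)}.$$
Let $\varphi$ be smooth, equal to one on $[-1/4,1/4]$, and zero outside $[-1/2,1/2]$. Measuring time from a trough, put $u_t=2Qz^{-t}\varphi(t/L)/x_t$. Then
$$(w*(xu))_t=2Qz^{-t}\sum_jw_jz^j\varphi\{(t-j)/L\}.$$
We have $\sum_jw_jz^jj^i=0$ for $i<k$. So the last sum is $O_w(L^{-k})$ by Taylor's theorem, and it vanishes for $|t|<L/8$. Hence
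$$\|Au\|^2\le C_wQL^{-2k}\sum_{L/8\le|t|\le L}|z|^{-2t}\rho^{-|t|}.$$
This is at most $C_wQL^{1-2k}$ for a boundary zero, and at most $C_wQe^{-c_wL}$ for an interior zero. Also $\|u\|^2\ge1$, and $\|u\|^2\ge L/4$ when $\rho=1$.

In every case, $L=\lceil C_w/\psi_w\rceil$ gives $\|Au\|^2\le C_w\|u\|^2$, and therefore $u^*\Sigma u\ge c_w\|u\|^2$. At least $T/(2L)-2$ troughs supply such vectors, and their supports are disjoint. Together with $\operatorname{tr}\Sigma\ge m$, this gives $\operatorname{tr}\Sigma\ge c_wT/L$. ∎

*Proof of Theorem 2.* The upper bounds follow from Lemmas 1, 2 and 5 and from (2), since $1/N=\sigma^2/Q$. The lower bound for a given $w$ is Theorem 1 applied to the interior curve of Lemma 5.

For the last assertion, $w(z)=2^{-m}(1+z)^m$ gives the lower bound $c\sigma^2\psi_*-C\sigma^2/T$. The last statement of Theorem 1 gives $c\sigma^2\log T/T$. A convex combination of the two proves the claim. ∎

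*Proof of Corollary 1.* Consider an epoch with total variation $\Delta$. Inequality (1) uses no relation between $H$ and $f$, so it holds with $f_t=\alpha_tI_t/s_t$. Take $b=w^{(t_1)}/\alpha_{t_1}$, where $t_1$ is the first day of the epoch.

The relative residuals $\{H-b*(\alpha I)\}_t/I_t$ have second moments at most $C(\Delta^2+1/N)$. Use the right inverse in (7) in the variational description of $\beta_b$, and in (F3). This gives
$$\mathbb E(\|\beta_b\|^2\mathbf 1_{\mathcal G}\mid I)\le C_D(\Delta^2+1/N),\qquad\sigma^2\operatorname{tr}S_b\le m\sigma^2+C_D/N .$$
The loss relative to $I_t/\Lambda_t$ is bounded on $\mathcal G$. By (1) and (2), its mean over the epoch is at most
$$C\log D/D+C_D\{\min(\Delta^2,1)+1/N\}.$$
The average of $\min(\Delta^2,1)$ over the epochs tends to zero, and Lemma 1 completes the proof. ∎

### S5. Proofs of Theorems 3 and 4

For the window of $L$ days ending at $n$, let $\mathcal K_n^L$ be the space of vectors $u$ on the window with $(w*(xu))_r=0$ whenever $r-m,\dots,r$ lie in the window. Let $P_n^L$ be the orthogonal projection onto this space. Put
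$$U_L(x)=\frac1T\sum_{n=L}^T\|P_n^Lg_{n-\ell}\|^2 .$$

**Lemma 6.** Fix $w$ and $L>t_0+\ell$. Uniformly in $I\in\mathcal X^+$ and in the reporting model, the conditional mean squared error of Algorithm 2 for $\Phi_t(\alpha I)$, averaged over days, is at most
$$\sigma^2U_L(I)+C_L\sigma^3+o(1).$$
For the incidence target it is also at most $C\sigma^2U_L(I)+o(1)$.

*Proof.* For $n$ rounds, $J$ rules and convex losses in $[0,1]$, exponential weighting with rate $\sqrt{8\log J/n}$ has cumulative loss at most $\sqrt{(n/2)\log J}$ above that of the best rule (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). All our predictions and training values lie within $2\log\lambda$ of $\Phi_t(s)$. We divide the scores by $16\log^2\lambda$ and use this rate, with $J=T$ and $n\asymp\sqrt T$. The average regret tends to zero.

By Lemmas 2 and 5, the mean squared error of the training values tends to zero. The incomplete last epoch is negligible. By Minkowski's inequality, Algorithm 2 therefore does asymptotically as well as any fixed rule.

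Consider a rule with window length $L$, and write its fit as $y=\alpha I(1+u)$. Then $u$ is the projection of $\xi$ onto an affine space, with weights $(\alpha I_r/d_r)^2$. On $\mathcal G$ these weights lie in $[c,C]$. For $\alpha b$ near $w$, the constraint matrices divided by $I_n$ range over a compact set of matrices of full row rank. Hence
$$u=P^{(d)}\xi+O_L\big\{(1+\|\xi\|)(\|\alpha b-w\|+\max_r|H_r/\nu_r-1|)\big\}.$$
Here $P^{(d)}$ is the weighted projection onto $\mathcal K_n^L$, and all vectors are restricted to the window. The remainder has second moment at most $C_L(\|\alpha b-w\|^2+1/N)$. Finitely many rational vectors $b$ approximate every $w/\alpha$ to any prescribed accuracy, and $\Phi_t([y])$ is Lipschitz in $u$. So the remainder may be dropped.

For $d=[Y]$, the weights are $1+O(|\xi_r|)$. Thus $P^{(d)}\xi=P_n^L\xi+O_L(\|\xi\|^2)$, and the error of the rule is $g_{n-\ell}^\top P_n^L\xi+O_L(\|\xi\|^2)$. Condition 3 gives the first bound.

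For $d=s$ and the incidence target, the error is at most $C|a^\top\xi|$, where $a=P^{(d)\top}g_{n-\ell}$ is determined by $(I,H)$. By the Gauss–Markov theorem, $a$ minimizes $\sum_ra_r^2/f_r^2$ subject to $a-g_{n-\ell}\perp\mathcal K_n^L$. The vector $P_n^Lg_{n-\ell}$ satisfies this constraint, so $\|a\|^2\le C\|P_n^Lg_{n-\ell}\|^2$. This gives the second bound. ∎

The next lemma uses a telescoping identity for determinants that is familiar from stochastic regression (Lai and Wei, 1982).

**Lemma 7.** For the incidence target with $\ell=0$,
$$\limsup_{L\to\infty}\ \limsup_{T\to\infty}\ \sup_{x\in\mathcal X^+}U_L(x)\le F .$$

*Proof.* If $w_0=0$, then $F=1$ and the claim is trivial. Suppose $w_0>0$. Cut time into blocks of $L$ days, and number the days of one block $1,\dots,L$.

The solutions of $(w*v)_t=0$ for $m<t\le L$ are determined by their first $m$ values. Write them as $v_t=\varphi_t^\top(v_1,\dots,v_m)$, and put
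$$\Gamma_n=\sum_{t\le n}(x_1/x_t)^2\varphi_t\varphi_t^\top .$$
We have $\|P_n^Lg_n\|^2=\max\{u_n^2/\|u\|^2:0\ne u\in\mathcal K_n^L\}$. Shortening the window to days $1,\dots,n$ can only increase this maximum. For $n>m$, its value on the shortened window is
$$h_n=(x_1/x_n)^2\varphi_n^\top\Gamma_n^{-1}\varphi_n=1-\det\Gamma_{n-1}/\det\Gamma_n .$$
Therefore $\prod_{n=m+1}^L(1-h_n)=\det\Gamma_m/\det\Gamma_L$, and $\det\Gamma_m\ge c$.

A basis of solutions consists of the sequences $t^jz_i^{-t}$, with $j$ less than the multiplicity of $z_i$, together with the first $m-\deg w$ unit vectors. Apply Hadamard's inequality in this basis and use $x_1/x_t\le C\rho^t$. This gives
$$\det\Gamma_L\le C_wL^{2m^2}\prod_i\max(1,\rho/|z_i|)^{2L}=C_wL^{2m^2}(1-F)^{-L}.$$
By the inequality of arithmetic and geometric means, the average of $1-h_n$ over $m<n\le L$ is at least
$$\{c_wL^{-2m^2}(1-F)^L\}^{1/(L-m)},$$
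which tends to $1-F$. The omitted days contribute $O(m/L+L/T)$ to $U_L$. ∎

*Proof of Theorem 4.* Read time backward from day $n$, and identify $u$ with $\sum_{j\ge0}u_{n-j}\zeta^j$ in the Hardy space $\mathbb H^2$. For $x_t\propto\gamma^{-t}$, the equation $(w*(xu))_{n-i}=0$ says that $u\perp\zeta^iw(\gamma\zeta)$.

By Beurling's theorem (Rudin, 1987, Chapter 17), the shifts of a nonzero function in $\mathbb H^2$ span the same closed subspace as the shifts of its inner factor. The inner factor of $w(\gamma\zeta)$ is $B$. So the square-summable solutions of all these equations form the space $\mathcal K=(B\mathbb H^2)^\perp$.

The gradient $g_{n-\ell}$ corresponds to
$$g(\zeta)=\zeta^\ell\ \ \text{for incidence},\qquad g(\zeta)=\zeta^\ell\{1-\omega(\gamma\zeta)/\omega(\gamma)\}\ \ \text{for }R_t .$$
Let $\kappa=\|P_{\mathcal K}g\|^2$. Since $|B|=1$ on the unit circle, $\kappa$ is the sum of the squares of the negative Fourier coefficients of $\bar Bg$. The $B_j$ are real, so $\kappa=\kappa_\ell$ for $R_t$. For incidence with $\ell=0$, $\kappa=1-B_0^2$.

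*Lower bound.* Let $v$ be $P_{\mathcal K}g$ restricted to days $1,\dots,n$. Then $A_{(n)}v=0$, $g_{n-\ell}^\top v=\kappa$ and $\|v\|^2\le\kappa$. By Lemma 3, (3) and (4), every lag-$\ell$ estimator of either target satisfies
$$\liminf_T\mathcal R\ge\frac{(\sqrt\kappa-C\delta)_+^2}{(1-\delta)^{-2}(\sigma^{-2}+2)+\pi^2\delta^{-2}}. \tag{8}$$
The factor 2 in (3) does not appear here. The remainder in (3) tends to zero, so Minkowski's inequality replaces that factor by 1 in the limit. Taking $\delta=\sigma^{2/3}$ and letting $\sigma\to0$ gives the constant $\kappa$.

*Upper bound.* At the geometric curve, $P_n^L=P^L$ does not depend on $n$. By continuity, $U_L(I)\le\|P^Lg\|^2+C_L\epsilon$ on $\mathcal N(x)$, with $C_L$ independent of $\epsilon$.

Choose unit vectors $u^L\in\mathcal K^L_n$ that maximize $g^\top u$, and extend them by zeros. Every weak limit point as $L\to\infty$ has norm at most one and satisfies all the equations, so it lies in $\mathcal K$. Hence $\limsup_L\|P^Lg\|^2\le\kappa$.

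Apply Lemmas 1 and 6. Then let $T\to\infty$, $\sigma\to0$, $\epsilon\to0$ and $L\to\infty$, in that order. ∎

*Proof of Theorem 3.* The upper bound in (a) follows from Lemmas 6 and 7. For the lower bound, apply (8) to the interior curve $x_t=2N\rho^{T-t}$. There $\gamma=\rho$ and $\kappa=1-B_0^2=F$.

If $w(z)$ has no zero in $|z|<\rho$, then $F=0$. The second bound in Lemma 6, with Lemma 7, shows that the lag-0 incidence estimates $\hat y_t$ are consistent for fixed $\sigma$. Put $\hat y_t=s_t$ for $t\le t_0$. By (2) and Lemma 1, $\hat y_t/(\omega*\hat y)_t$ is a consistent lag-0 estimator of $R_t$.

Conversely, let $z$ be a zero with $|z|<\rho$, and suppose that $\ell=0$ or $z\ne0$. Since $|\omega(z)|\le\omega(|z|)<\omega(\rho)$,
$$g(z/\rho)=(z/\rho)^\ell\{1-\omega(z)/\omega(\rho)\}\ne0 .$$
But $B(z/\rho)=0$, so $g\notin B\mathbb H^2$ and $\kappa>0$. For a small fixed $\delta$, the right side of (8) is positive. This completes (b) and proves (c). ∎
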